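# Competing with a Fully Informed Planner in Federated Learning, without Payments or Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with different data distributions can save labels by learning together. The cheapest division of labor, however, depends on distributions that only the agents know, and each agent prefers that the others do the work. A recent mechanism responds by eliciting the distributions, dictating contributions and reimbursing every label. We show that a server that samples adaptively can avoid all three.

Consider $k$ agents, a finite realizable class, and $0<\delta\le\varepsilon\le 1/8$. Our protocol knows nothing about the distributions and gives each agent its own $(\varepsilon,\delta)$-PAC classifier for every target. Fix any adaptive planner that knows the distributions and reaches error $\varepsilon/16$. On all but a $\delta^k$ fraction of targets, the protocol uses $O(M\log(1/\varepsilon)+k\log(1/\delta)/\varepsilon)$ labels in expectation, where $M$ is the planner's expected count on that target. The constant does not depend on the class.

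Suppose that agents minimize their own labels subject to their accuracy requirements, and cannot falsify or hide samples. If those who stop contributing also stop receiving data, the same bound holds in every equilibrium. If nobody can be excluded, a random deadline gives a factor $O(\log^2(1/\varepsilon))$ for expected-error requirements, with a larger constant accuracy slack. Both terms of the first bound are necessary for protocols that take no labels from agents who need none.

## 1 Introduction

Federated learning (FL) lets several agents train on one another's data. When their distributions differ, it matters greatly who collects that data. A specialist clinic may see in a week the cases that a general hospital sees in a year, so a few labels from the clinic can replace many from the hospital.

Two obstacles stand in the way of this saving. The server does not know whose data are valuable, and the agents with valuable data have no reason to volunteer them. Procaccia, Shao and Shapira (2025) study both in a game where each agent wants a PAC guarantee on its own distribution at the least personal cost. They show that pure equilibria may fail to exist or be arbitrarily wasteful. Their remedy collects reports of the distributions, computes an approximately optimal allocation, enforces it, and pays for every sample. For a finite class $\mathcal H$ their approximation factor is $1+\log|\mathcal H|/\log(1/\delta)$. They also prove that these payments are unique within a class of strategyproof mechanisms, and read this as evidence that aligning incentives takes money.

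This raises a question: *how close to a fully informed planner can a server come if it has no money, receives no reports, and cannot compel anyone?* We show that it can come within a factor $O(\log(1/\varepsilon))$ on almost every target, up to a constant slack in accuracy and the cost of validating one model per agent.

The reason is that an agent's labels can teach others only what is still unpredictable about those labels. An agent with very useful data is therefore one that the current model serves badly. The server can find such agents by watching its own prediction losses, and those agents have their own reason to keep contributing.

**Our Results.** Section 2 sets up the model: realizable binary classification, equal label costs, genuine samples, one classifier per agent, and $\delta\le\varepsilon\le1/8$.

Section 3 gives a protocol that uses no knowledge of the distributions. Against any adaptive, fully informed planner with error $\varepsilon/16$, its expected number of labels is
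$$O\Big(\log(1/\varepsilon)\cdot(\text{planner's labels})+\frac{k\log(1/\delta)}{\varepsilon}\Big)$$
on all but a $\delta^k$ fraction of targets (Theorem 1). Its accuracy guarantee holds on all targets.

Section 4 lets each agent leave at any time with the data collected so far. When agents treat accuracy as a constraint and have finitely many possible types, equilibria exist, and all of them obey the same bound, whatever the agents believe about one another. No agent needs more labels than it would need alone at failure probability $\delta/2$ (Theorem 2). When exclusion is impossible and requirements concern expected error, a random deadline replaces it at the price of a second logarithmic factor (Theorem 3).

Section 5 shows that the factor $\log(1/\varepsilon)$ and the additive term are both necessary under voluntary contribution, even for a server that knows the distributions (Theorem 4).

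**Related Work.** Blum et al. (2017) introduced collaborative PAC learning and showed that $\tilde O((d+k)/\varepsilon)$ samples suffice for VC dimension $d$. Later work treats the agnostic case and the number of adaptive rounds (Haghtalab, Jordan and Zhao, 2022; Haghtalab, Montasser and Qiao, 2025). These bounds are worst-case over the distributions. Hanashiro and Jaillet (2023) give gap-dependent rates. We know of no earlier protocol that competes with the best sampling plan for the given distributions within a factor independent of both $k$ and the class, even for obedient agents.

On the strategic side, Blum et al. (2021) prove an $\Omega(\sqrt k)$ price of stability for one-shot threshold games. Haghtalab, Qiao and Yang (2024) show that polynomial losses remain under optimal signaling in a linear network model. Positive results without money use additional structure, such as a common distribution (Karimireddy, Guo and Jordan, 2022; Hakim, Papadimitriou and Yannakakis, 2026), normal means (Chen, Zhu and Kandasamy, 2023), or linear experiment design (Huang, Karimireddy and Jordan, 2023). The idea of withholding data from agents who do not contribute comes from this literature. Chen, Zhu and Kandasamy also handle fabricated data, which we do not. Alkarmi, Chen and Liu (2026) use budget-balanced transfers under a parametric model of accuracy.

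Our tools are classical. The server runs the halving algorithm with an online-to-batch conversion (Littlestone, 1988, 1989). Its descending thresholds follow greedy methods for submodular problems (Wolsey, 1982; Badanidiyuru and Vondrák, 2014). Greedy active learning has a related competitive guarantee, with a factor $\log|\mathcal H|$ under the uniform prior (Dasgupta, 2004). Our comparison with the planner rests on Barron's (1985) observation that a code can rarely be much shorter than the Bayesian one. The random deadline is borrowed from candle auctions.

## 2 Model

### 2.1 Setup and Sampling

**Agents and data.** Let $\mathcal X$ be finite, let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and let $h^\star\in\mathcal H$ be an unknown target. Agent $i\in[k]$ has a distribution $\mathcal D_i$ on $\mathcal X$, which the server does not know. The error of a classifier $f$ for agent $i$ is
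$$\operatorname{err}_i(f)=\Pr_{x\sim\mathcal D_i}[f(x)\ne h^\star(x)].$$

**Requests.** The server requests samples one at a time. If agent $i$ accepts a request, a fresh point $x\sim\mathcal D_i$ is drawn, the server receives $(x,h^\star(x))$, and the agent bears one unit of cost. An agent may refuse before the point is drawn. It cannot choose, alter or hide a sample, and all labeling goes through the server. We write $N$ for the total number of samples.

**Measuring sets of targets.** The server fixes a probability measure $\pi$ with full support on $\mathcal H$, by default the uniform one. We do not assume that the target is drawn from $\pi$. Unless stated otherwise, probabilities and expectations refer to a fixed target.

A *penalty* is a function $s:\mathcal H\to[0,\infty)$ such that
$$\pi\{h:s(h)>v\}\le e^{-v}\qquad\text{for all }v\ge0.$$
Thus a penalty has $\pi$-average at most $1$, and exceeds $k\ln(1/\delta)$ on a set of measure at most $\delta^k$.

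### 2.2 Accuracy Objective and Benchmark

Throughout, $0<\delta\le\varepsilon\le1/8$, and $C$ denotes a universal constant.

**The agents' requirement.** Each agent eventually adopts a classifier $f_i$, not necessarily in $\mathcal H$. It requires that
$$\Pr[\operatorname{err}_i(f_i)\le\varepsilon]\ge1-\delta\qquad\text{for every }h^\star\in\mathcal H.\tag{1}$$
As in Procaccia, Shao and Shapira (2025), it minimizes its own cost subject to this requirement.

**The planner.** A *planner* knows all the distributions and can force contributions. It samples adaptively and outputs classifiers $g_1,\dots,g_k$. Let $m_i(h^\star)$ be its expected number of samples from agent $i$, and let $M(h^\star)=\sum_i m_i(h^\star)$, which we assume finite.

**Definition 1 (Accurate Planners).** A planner is *$\gamma$-accurate* if, for every target, its run has an event $G$ with $\Pr[G]\ge1/2$ and $\mathbb E[\operatorname{err}_i(g_i)\mid G]\le\gamma$ for all $i$.

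This covers any fixed contribution vector under which empirical risk minimization has error at most $\gamma$ for all agents simultaneously with probability $1/2$. It also covers any vector that gives each agent expected error at most $\gamma$. The optimal allocations for these objectives are therefore among our benchmarks.

**Warm-Up Example.** Let the points be the subsets $A\subseteq[n]$, and let $h_u(A)=\mathbf 1[u\in A]$ for $u\in[n]$. Alice draws a uniformly random subset. Bob does so with probability $8\varepsilon$ and otherwise draws the empty set. Distinct hypotheses differ by $1/2$ for Alice and by $4\varepsilon$ for Bob, so both agents need to identify $u$.

For large $n$, this takes about $\log n$ of Alice's labels or about $(\log n)/\varepsilon$ of Bob's. In the one-shot contribution game, it is an equilibrium for Bob to supply everything. A good mechanism must both discover that Alice should go first and make her willing to do so.

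## 3 Coordination without Information

We begin with agents who accept every request. Set
$$L=\ln(1/\varepsilon),\qquad J=\lceil\log_2(1/\varepsilon)\rceil,\qquad \beta_\ell=4L\varepsilon\,2^{J-\ell}\quad(0\le\ell\le J).$$
The server maintains the set $V$ of hypotheses consistent with all labels received so far. From it the server forms
$$p(y\mid x)=\frac{\pi\{h\in V:h(x)=y\}}{\pi(V)},\qquad q(y\mid x)=\varepsilon+(1-2\varepsilon)\,p(y\mid x),$$
and the vote $\operatorname{maj}(x)\in\arg\max_y p(y\mid x)$, with a fixed tie-breaking rule.

**The descending-threshold protocol.** There are $J+1$ rounds. In each round, every agent takes one turn, in a fixed order. At step $t$ of a turn, the server obtains $(x_t,y_t)$ from that agent, records the loss $z_t$ of its current prediction, and then updates $V$.

1. In round $\ell\le J$, the loss is $z_t=\ln(1/q_t(y_t\mid x_t))$. The turn is complete at the first $n$ with
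$$\textstyle\sum_{t\le n}z_t+L\le\beta_\ell n.$$
The agent receives the average forecast $\bar q_{i,\ell}=\frac1n\sum_{t\le n}q_t$.

2. In round $J+1$, the loss is $z_t=\mathbf 1[\operatorname{maj}_t(x_t)\ne y_t]$. The turn is complete at the first $n$ with
$$\textstyle\sum_{t\le n}z_t+\ln(2/\delta)\le\varepsilon n/4.$$
The agent's *recommended classifier* is the pointwise majority of $\operatorname{maj}_1,\dots,\operatorname{maj}_n$.

In words, the server keeps sampling an agent only while that agent's labels surprise it at the going rate, and it lowers the rate from round to round. Each step takes $O(|\mathcal H|)$ hypothesis evaluations and arithmetic operations.

**Theorem 1 (Competing with Every Planner).** *Suppose that all agents accept all requests.*

*(a) For every target, each recommended classifier has error at most $\varepsilon$ with probability at least $1-\delta/2$.*

*(b) For all distributions and every $(\varepsilon/16)$-accurate planner, there is a penalty $s$ such that, for every target,*
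$$\mathbb E[N]\le C\left(\ln(1/\varepsilon)\,M(h^\star)+\frac{k\ln(1/\delta)+s(h^\star)}{\varepsilon}\right).\tag{2}$$

*(c) In every run, $N\le C\big(\ln(1/\pi(h^\star))+k\ln(1/\delta)\big)/\varepsilon$.*

The penalty can be absorbed into the constant for all but a $\delta^k$ fraction of targets, and also on $\pi$-average. Against a fixed contribution vector of total size $M$, it can be absorbed outside a fraction $\delta^ke^{-\varepsilon M}$. Part (c) limits the cost on the remaining targets.

To see why (2) holds, consider the start of round $\ell$. Every agent's labels can now be predicted at a cost of $O(\beta_{\ell-1})$ nats each. Hence all the labels that the planner would see, whomever it samples, can be described in $O(\beta_{\ell-1}M)$ nats. Those labels determine accurate classifiers for everyone, so this quantity bounds how much remains to be learned.

Round $\ell$ continues only while the server learns about $\beta_\ell=\beta_{\ell-1}/2$ nats per sample. It therefore takes $O(M)$ samples, apart from validation. The last round takes $O(\beta_JM/\varepsilon)=O(LM)$. The server never constructs the planner's description, but its own forecasts are nearly as short on almost every target. Appendix A gives the proof.

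## 4 Mechanism Design without Payments

We now let agents refuse requests. Each agent has finitely many possible *types*. A type specifies the agent's distribution and an arbitrary belief about the target and the other types. No common prior is needed. Strategies may be randomized and may depend on the type and on everything observed.

A strategy for a type is *admissible*, given the other agents' strategies, if it meets that type's accuracy requirement at every possible profile of the other types. An *equilibrium* assigns to each type an admissible strategy that minimizes its expected number of labels, under its own belief, among admissible strategies. With one type per agent, this is Nash equilibrium under complete information.

### 4.1 The Stay-Until-Satisfied Mechanism

The server runs the descending-threshold protocol with one additional rule. An agent may leave at any time, and refusing a request counts as leaving. It takes all the data collected so far, adopts any classifier it likes, and receives nothing further. Its remaining turns are skipped.

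A *solo procedure* for agent $i$ is any learner that samples only from $\mathcal D_i$. It may be adaptive and may use knowledge of $\mathcal D_i$.

**Theorem 2 (Every Equilibrium Is Efficient).** *The stay-until-satisfied mechanism has the following properties.*

*(a) For every solo procedure that is $(\varepsilon,\delta/2)$-PAC for all targets, the agent has a strategy that meets (1) and uses no more labels in expectation than that procedure. This holds at every target, whatever the other agents do.*

*(b) An equilibrium exists.*

*(c) Fix any distributions and any strategies under which all agents meet (1). For every $(\varepsilon/16)$-accurate planner, there is a penalty $s$ for which (2) holds. In particular, this applies to every type profile in every equilibrium.*

Departures do no harm for a simple reason. The analysis of Theorem 1 needs each agent's labels to be predictable from the data collected so far, but it does not need the server to know the predictor. An agent who stays has a good forecast because it completed its turn. An agent who leaves has one because it met its requirement using the same data. Appendix B gives the proof.

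### 4.2 Is Exclusion Necessary?

The trained model is often a public good. Suppose, then, that all agents see all data until the end, and that an agent may cut any turn short and still take later turns. In the warm-up example, Alice could now wait for Bob.

A random deadline prevents this when agents care about expected error. Replace (1) by
$$\mathbb E[\operatorname{err}_i(f_i)]\le\eta\qquad\text{for every }h^\star\in\mathcal H,\tag{3}$$
where $0<\eta\le1/2$. The *random-deadline mechanism* runs the protocol with $\varepsilon=\delta=\eta/8$. It secretly and independently chooses the round after which all sampling ends. Round $\ell$ is chosen with probability
$$w_\ell=\frac{\varepsilon}{5J\beta_\ell}\quad(1\le\ell<J),\qquad w_J=\frac{\varepsilon}{5\beta_J},$$
and round $J+1$ has the remaining probability. At the deadline, each agent adopts any classifier computed from the data. The expectation in (3) includes the deadline.

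An early stop is unlikely, so it matters only to agents whose error is still large. These are the agents whom the server wants to go first.

**Theorem 3 (Efficiency without Exclusion).** *Under requirement (3), the random-deadline mechanism has an equilibrium. Whatever the others do, each agent can meet (3) with no more expected labels than any solo procedure that has expected error at most $\eta/2$ for all targets.*

*Moreover, fix any distributions and any strategies under which all agents meet (3). For every $(\eta/128)$-accurate planner, there is a penalty $s$ such that, for every target,*
$$\mathbb E[N]\le C\left(\ln^2(1/\eta)\,M(h^\star)+\frac{k\ln(1/\eta)+s(h^\star)}{\eta}\right).$$

## 5 The Limits of Voluntary Contribution

If all hypotheses are within $\varepsilon$ of one another under $\mathcal D_i$, then agent $i$ meets (1) without any data. Call a protocol *voluntary* if it takes no labels from such agents. Without payments, individual rationality demands at least this much. A voluntary protocol may otherwise know the distributions and compel contributions.

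**Theorem 4 (Both Terms Are Necessary).** *Let $0<\delta\le\varepsilon\le1/8$, and consider voluntary protocols that meet (1) for all agents.*

*(a) For every $n\ge\varepsilon^{-2}$, there is a two-agent instance with $|\mathcal H|=n$ in which a zero-error planner uses $O\big(\frac{\ln n}{\varepsilon\ln(1/\varepsilon)}\big)$ expected labels on every target. Every such protocol uses $\Omega\big(\frac{\ln n}{\varepsilon}\big)$ expected labels on at least half of the targets.*

*(b) For every $k\ge2$, there is a $k$-agent instance in which, on half of the targets, a zero-error planner uses $1/\varepsilon$ expected labels and every such protocol uses $\Omega(k\ln(1/\delta)/\varepsilon)$.*

Letting $n$ grow in (a) shows that the multiplier in (2) has the right order. Part (b) does the same for the term $k\ln(1/\delta)/\varepsilon$. The proofs are in Appendix C.

## 6 Discussion

**Relation to pay-what-you-contribute.** The uniqueness theorem of Procaccia, Shao and Shapira (2025) concerns strategyproof mechanisms that turn reports into a fixed allocation. Ours are sequential and are analyzed in equilibrium, so there is no conflict. Their mechanism uses one round and one global model, and its approximation factor needs no accuracy slack, additive term or exceptional targets. By giving up those features, we remove the reports, the payments, the enforcement, and the dependence of the factor on the class.

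**Exceptional targets.** Some exceptions are inevitable in a target-by-target comparison, since a planner can begin by testing one favorite hypothesis. Our exceptional set may depend on the distributions, the planner and the strategies. It affects only the cost bound, never accuracy.

**Unequal costs.** If label costs lie in $[c_{\min},c_{\max}]$, our bounds transfer to total cost. The multiplier grows by a factor $c_{\max}/c_{\min}$, and the additive term is multiplied by $c_{\max}$.

**Open questions.** We have not optimized the accuracy slack, and we do not know whether the second logarithm in Theorem 3 is needed. Label noise, fabricated samples and labeling outside the platform all lie beyond our model.

## References

- L. Alkarmi, P.-Y. Chen and M. Liu. Understanding federated learning through the lens of mechanism design: The role of data heterogeneity. arXiv:2608.00364, 2026.
- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. SODA, 2014.
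- A. Barron. *Logically Smooth Density Estimation*. PhD thesis, Stanford University, 1985.
- A. Blum, N. Haghtalab, R. L. Phillips and H. Shao. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. ICML, 2021.
- A. Blum, N. Haghtalab, A. D. Procaccia and M. Qiao. Collaborative PAC learning. NeurIPS, 2017.
- Y. Chen, X. Zhu and K. Kandasamy. Mechanism design for collaborative normal mean estimation. NeurIPS, 2023.
- S. Dasgupta. Analysis of a greedy active learning strategy. NeurIPS, 2004.
- N. Haghtalab, M. I. Jordan and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. NeurIPS, 2022.
- N. Haghtalab, O. Montasser and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
- N. Haghtalab, M. Qiao and K. Yang. Platforms for efficient and incentive-aware collaboration. arXiv:2402.15169, 2024.
- R. Hakim, C. Papadimitriou and M. Yannakakis. Fair data-exchange mechanisms. arXiv:2602.11417, 2026.
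- R. Hanashiro and P. Jaillet. Distribution-dependent rates for multi-distribution learning. Preprint, 2023.
- B. Huang, S. P. Karimireddy and M. I. Jordan. Evaluating and incentivizing diverse data contributions in collaborative learning. arXiv:2306.05592, 2023.
- S. P. Karimireddy, W. Guo and M. I. Jordan. Mechanisms that incentivize data sharing in federated learning. arXiv:2207.04557, 2022.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- N. Littlestone. From on-line to batch learning. COLT, 1989.
- A. D. Procaccia, H. Shao and I. Shapira. Incentives in federated learning with heterogeneous agents. arXiv:2509.21612, 2025.
- L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

## A Details and Proofs for Section 3

Fix the distributions and the agents' strategies. The lemmas below allow agents to skip turns or cut them short, so they also apply in Section 4. Let $N_\ell$ and $Z_\ell$ be the number of samples and the total loss in round $\ell$. We use the elementary facts
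$$L>2,\quad J\le2L,\quad \beta_\ell\ge4L\varepsilon,\quad\beta_0\ge4L,\quad -\ln(1-\varepsilon)\le\tfrac32\varepsilon,\quad q\ge(1-\varepsilon)p.$$

A *forecast* is a conditional label distribution $a(y\mid x)$ with values in $[\varepsilon,1-\varepsilon]$. Its loss for agent $i$ is
$$\operatorname{loss}_i(a)=\mathbb E_{x\sim\mathcal D_i}\ln\frac1{a(h^\star(x)\mid x)}.$$
For a classifier $f$, let $\tilde f$ be the forecast that puts probability $1-\varepsilon$ on $f(x)$. Then
$$\operatorname{loss}_i(\tilde f)\le L\operatorname{err}_i(f)+\tfrac32\varepsilon.\tag{4}$$

### A.1 The Stopping Rule

**Lemma 1.** *For every target and every agent $i$:*

*(a) For $1\le\ell\le J$, $\;\mathbb E\big[\operatorname{loss}_i(\bar q_{i,\ell})\,\mathbf 1[i\text{ completes its turn in round }\ell]\big]\le3\beta_\ell$.*

*(b) The probability that $i$ completes its last turn and is recommended a classifier with error above $\varepsilon$ is at most $\delta/2$.*

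*Proof.* The losses in the turn lie in $[0,B]$, with $B=L$ in (a) and $B=1$ in (b). Let $\mu_t$ be the mean of $z_t$ given the past and the decision to accept. Since the point is fresh, $\mu_t=\operatorname{loss}_i(q_t)$ in (a), and $\mu_t=\operatorname{err}_i(\operatorname{maj}_t)$ in (b).

Because $e^{-u}\le1-u/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{t\le n}(\mu_t/2-z_t)/B\Big),$$
stopped when the turn ends, is a nonnegative supermartingale starting at $1$. Let $U$ be the logarithm of its supremum. Ville's maximal inequality gives $\Pr[U>v]\le e^{-v}$. At every step $n$ of the turn,
$$\sum_{t\le n}\mu_t\le2\sum_{t\le n}z_t+2BU.$$

For (a), completion at step $n$ implies $\sum_t z_t\le\beta_\ell n-L$ and $n\ge L/\beta_\ell$. By convexity of the loss,
$$\operatorname{loss}_i(\bar q_{i,\ell})\le\frac1n\sum_t\mu_t\le2\beta_\ell\big(1+(U-1)_+\big).$$
The claim follows from $\mathbb E(U-1)_+\le1/e$.

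For (b), we have $U\le\ln(2/\delta)$ with probability at least $1-\delta/2$. On that event, completion implies $\frac1n\sum_t\mu_t\le\varepsilon/2$. A majority errs only where at least half of its members do, so its error is at most $\varepsilon$. ∎

**Lemma 2.** *In every run,*
$$\beta_\ell N_\ell\le Z_\ell+k(L+\beta_\ell)\quad(\ell\le J),\qquad \tfrac\varepsilon4N_{J+1}\le Z_{J+1}+k\big(\ln(2/\delta)+\tfrac\varepsilon4\big).\tag{5}$$
*Moreover, the bound of Theorem 1(c) holds.*

*Proof.* If a turn reaches step $n\ge1$, its stopping condition failed at $n-1$. In round $\ell\le J$ this gives $\beta_\ell(n-1)<\sum_{t<n}z_t+L$. The last round is analogous. Summing over at most $k$ turns proves (5), and proves it for every finite prefix of a round as well.

Put $I=\ln(1/\pi(h^\star))$. Each step multiplies $\pi(V)$ by $p_t(y_t\mid x_t)$, and $h^\star$ always stays in $V$. Hence the quantities $\ln(1/p_t(y_t\mid x_t))$ sum to at most $I$ over the run.

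For $\ell\le J$, the inequality $q\ge(1-\varepsilon)p$ gives $Z_\ell\le I+\frac32\varepsilon N_\ell$. By (5),
$$N_\ell\le2(I+kL)/\beta_\ell+2k.$$
In the last round, each mistake at least halves $\pi(V)$, so $Z_{J+1}\le I/\ln2$. All rounds therefore terminate. Summing, with $\sum_{\ell=1}^J1/\beta_\ell\le1/(2L\varepsilon)$ and $J\le2/\varepsilon$, gives the stated bound. ∎

### A.2 Comparison with the Planner

Fix an $(\varepsilon/16)$-accurate planner. A family of *reference forecasts* consists of a forecast $a_{i,\ell}$ for each $i\in[k]$ and $0\le\ell\le J$. The forecast $a_{i,\ell}$ may depend on the distributions, the agents' coins, and the transcript up to the end of round $\ell$. It may not depend on the target in any other way. The server need not know it. Write
$$\lambda_{i,\ell}=\mathbb E[\operatorname{loss}_i(a_{i,\ell})].$$
Both $\lambda_{i,\ell}$ and $m_i$ depend on $h^\star$, which we suppress.

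**Lemma 3.** *For each $1\le\ell\le J+1$, there is a function $\xi_\ell:\mathcal H\to(0,\infty)$ with $\sum_h\pi(h)\xi_\ell(h)\le1$ such that the following holds at every target. With*
$$R_\ell=2\sum_im_i\lambda_{i,\ell-1}+\ln\big(2\xi_\ell(h^\star)\big),$$
*we have*
$$\mathbb E Z_\ell\le R_\ell+2L\varepsilon\,\mathbb EN_\ell\quad(\ell\le J),\qquad \mathbb EZ_{J+1}\le\tfrac52R_{J+1}+\tfrac\varepsilon8\,\mathbb EN_{J+1}.$$

*Proof.* Run the planner alongside the protocol, on the same target but with independent points and coins. Let $\omega$ consist of all coins and of infinite sequences of unlabeled points, one for each agent in each of the two runs. The law of $\omega$ does not depend on the target.

Given $\omega$, each run is a deterministic decision tree whose queries are labels. The targets that reach a node of the protocol's tree are exactly the members of $V$ at that node.

**Weighting the planner's outcomes.** Fix $\omega$ and a node at which round $\ell$ starts. This fixes the forecasts $a_{i,\ell-1}$. For a leaf $\tau$ of the planner's tree, let
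$$W(\tau)=\prod_{(i,x,y)}a_{i,\ell-1}(y\mid x),$$
where the product runs over the samples on the path to $\tau$, and $i$ is the agent sampled. This is the probability of reaching $\tau$ when labels are generated by the forecasts. Hence $\sum_\tau W(\tau)\le1$.

**Betting on each outcome.** Consider a step $t$ of round $\ell$, with agent $i$ and point $x_t$. Let $g$ be the classifier that leaf $\tau$ outputs for $i$. Define a factor $b_t^\tau(y)$ as follows.

- If $\ell\le J$, let $b_t^\tau(y)=(1-\varepsilon)\,\tilde g(y\mid x_t)/q_t(y\mid x_t)$.
- If $\ell=J+1$ and $g(x_t)=\operatorname{maj}_t(x_t)$, let $b_t^\tau(y)=1$ for both labels.
- If $\ell=J+1$ and they differ, let $b_t^\tau(g(x_t))=3/2$ and $b_t^\tau(\operatorname{maj}_t(x_t))=1/2$.

In every case,
$$\sum_yp_t(y\mid x_t)\,b_t^\tau(y)\le1.$$
The first case uses $q\ge(1-\varepsilon)p$, and the third uses $p_t(g(x_t)\mid x_t)\le1/2$.

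For this paragraph only, draw the target from $\pi$ while keeping $\omega$ fixed. Given the protocol's earlier labels, the next label has law $p_t(\cdot\mid x_t)$. So for each fixed $\tau$, the running product of the factors $b_t^\tau(y_t)$ is a nonnegative supermartingale. Therefore
$$Y=\sum_\tau W(\tau)\prod_{t\text{ in round }\ell}b_t^\tau(y_t)$$
has $\pi$-average at most $1$. Define $\xi_\ell(h)$ to be the expectation of $Y$ over $\omega$ when the target is $h$. Then $\sum_h\pi(h)\xi_\ell(h)\le1$.

**Returning to a fixed target.** Fix $h^\star$. Let $\tau$ be the leaf that the planner actually reaches, and let $G$ be the event of Definition 1. Keep only this leaf's term in $Y$, which is positive. Jensen's inequality and $\Pr[G]\ge1/2$ give
$$\mathbb E\Big[\ln W(\tau)+\sum_t\ln b_t^\tau(y_t)\;\Big|\;G\Big]\le\ln\big(2\xi_\ell(h^\star)\big).$$

At a fixed target, the two runs are independent. Given the protocol's run, each sample that the planner takes from agent $i$ is fresh, and adds $\operatorname{loss}_i(a_{i,\ell-1})$ to $-\ln W(\tau)$ in expectation. Since $-\ln W(\tau)\ge0$,
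$$\mathbb E[-\ln W(\tau)\mid G]\le2\,\mathbb E[-\ln W(\tau)]=2\sum_im_i\lambda_{i,\ell-1}.$$
Consequently,
$$\mathbb E\Big[\sum_t\ln b_t^\tau(y_t)\;\Big|\;G\Big]\le R_\ell.\tag{6}$$

Let $K$ count the steps of round $\ell$ at which the planner's classifier for the active agent errs. Let $N_{i,\ell}$ count agent $i$'s samples in that round. Given the planner's run, the protocol's points are fresh, so $K$ has conditional mean $\sum_i\mathbb E[N_{i,\ell}]\operatorname{err}_i(g_i)$. Thus
$$\mathbb E[K\mid G]\le\tfrac{\varepsilon}{16}\,\mathbb EN_\ell.\tag{7}$$
Note also that $Z_\ell$ and $N_\ell$ are independent of $G$.

For $\ell\le J$, the definition of the factors gives
$$\sum_t\ln b_t^\tau(y_t)\ge Z_\ell-LK-3\varepsilon N_\ell.$$
Together with (6), (7) and $L/16+3\le2L$, this proves the first claim.

For $\ell=J+1$, check the four cases according to whether the vote and the planner's classifier err. They give
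$$\sum_t\ln b_t^\tau(y_t)\ge Z_{J+1}\ln\tfrac32-K\ln2.$$
The second claim follows from (6) and (7), because $\ln\frac32\ge\frac25$ and $\frac52\cdot\frac{\ln2}{16}\le\frac18$. ∎

**Lemma 4.** *For any reference forecasts, there is a penalty $s$ such that, at every target,*
$$\mathbb EN\le\sum_im_i\left(8\sum_{\ell=0}^{J-1}\frac{\lambda_{i,\ell}}{\beta_\ell}+\frac{40\lambda_{i,J}}{\varepsilon}\right)+C\,\frac{k\ln(1/\delta)+s(h^\star)}{\varepsilon}.\tag{8}$$
*In particular, (2) holds if $\lambda_{i,\ell}\le4\beta_\ell$ for all $i$ and $\ell$.*

*Proof.* Combine (5) with Lemma 3, using $2L\varepsilon\le\beta_\ell/2$. All counts are bounded by Lemma 2, so we may rearrange to obtain
$$\mathbb EN_\ell\le\frac{2(R_\ell+kL)}{\beta_\ell}+2k\quad(\ell\le J),\qquad \mathbb EN_{J+1}\le\frac{20R_{J+1}+8k\ln(2/\delta)}{\varepsilon}+2k.$$
Since $\beta_{\ell-1}=2\beta_\ell$, the terms involving $m_i$ add up to the first term of (8).

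For the other terms, set
$$\xi=\sum_{\ell=1}^{J+1}2^{\ell-J-2}\xi_\ell,\qquad s=\max\{0,\ln\xi\}.$$
The $\pi$-average of $\xi$ is at most $1$, so $s$ is a penalty by Markov's inequality. Also $\ln(2\xi_\ell)\le s+J+3-\ell$. The remaining terms therefore total at most
$$\sum_{j\ge0}\frac{s+j+3+kL}{2L\varepsilon\,2^{j}}+\frac{20(s+2)+8k\ln(2/\delta)}{\varepsilon}+2k(J+1),$$
which is $O\big((k\ln(1/\delta)+s)/\varepsilon\big)$.

Finally, if $\lambda_{i,\ell}\le4\beta_\ell$, the parenthesis in (8) is at most $32J+640L\le704L$. ∎

### A.3 Proof of Theorem 1

Part (a) is Lemma 1(b), and part (c) is in Lemma 2. For part (b), take $a_{i,0}\equiv1/2$ and $a_{i,\ell}=\bar q_{i,\ell}$ for $\ell\ge1$. Then $\lambda_{i,0}=\ln2\le\beta_0$, and $\lambda_{i,\ell}\le3\beta_\ell$ by Lemma 1(a). Lemma 4 gives (2). ∎

## B Details and Proofs for Section 4

### B.1 Proof of Theorem 2

**Part (a).** The agent feeds its own samples, in order, to the solo procedure. If the procedure halts before the agent's last turn is complete, the agent leaves and adopts its output. Otherwise it adopts the recommended classifier.

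Couple this strategy with a full solo run on the same sequence of samples. The agent never supplies more labels than that run uses. It fails only if the solo run fails or the event in Lemma 1(b) occurs. Each has probability at most $\delta/2$.

**Part (b).** By Lemma 2, the game has a bounded horizon. Since $\mathcal X$ and the type sets are finite, each type has finitely many pure strategies. Treat each type as a player choosing a mixed strategy. Its expected cost and its finitely many failure probabilities are continuous in the strategy profile and linear in its own strategy. Its admissible set is therefore compact and convex, and has a closed graph as a function of the others' strategies.

Staying to the end and adopting the recommendation fails with probability at most $\delta/2$, whatever the others do. So the admissible set is nonempty. Mixing any admissible strategy with an arbitrarily small weight on this one makes all constraints strict, and they remain satisfied under small changes to the others' strategies. Hence the admissible set is also lower hemicontinuous.

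By Berge's maximum theorem, the best-response correspondence is upper hemicontinuous with nonempty compact values. These values are convex by linearity. Kakutani's theorem gives a fixed point, which is an equilibrium.

**Part (c).** Let $a_{i,0}\equiv1/2$. For $\ell\ge1$, let $a_{i,\ell}=\bar q_{i,\ell}$ if agent $i$ completes its turn in round $\ell$. Otherwise the agent has left by the end of that round, and we let $a_{i,\ell}=\tilde f_i$. In that case $f_i$ depends only on the agent's type, its coins and the transcript up to its departure. These are therefore valid reference forecasts.

Requirement (1) gives $\mathbb E[\operatorname{err}_i(f_i)]\le\varepsilon+\delta\le2\varepsilon$. By Lemma 1(a) and (4),
$$\lambda_{i,\ell}\le3\beta_\ell+2L\varepsilon+\tfrac32\varepsilon\le4\beta_\ell.$$
Lemma 4 now gives (2). ∎

### B.2 Proof of Theorem 3

The deadline is well defined, since $\sum_{\ell\le J}w_\ell\le2w_J<1$. It is secret and independent, so the actual play is a prefix of the play in which all $J+1$ rounds take place. We analyze this uninterrupted play, which uses at least as many samples.

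**Meeting the requirement.** Suppose that an agent accepts all requests. If the deadline follows round $\ell\le J$, it adopts the more likely label under $\bar q_{i,\ell}$. That classifier has error at most $\operatorname{loss}_i(\bar q_{i,\ell})/\ln2$, whose expectation is at most $5\beta_\ell$ by Lemma 1(a). After round $J+1$, it adopts the recommendation. Its overall expected error is at most
$$\sum_{\ell\le J}5w_\ell\beta_\ell+\varepsilon+\delta/2\le4\varepsilon=\eta/2.$$
This strategy meets (3) strictly, whatever the others do. Existence of an equilibrium follows exactly as in Theorem 2(b).

Now modify the strategy by also running a solo procedure on the agent's samples. If the procedure halts before the deadline, the agent refuses all later requests and adopts its output. This case contributes at most $\eta/2$ to the expected error. In the other case, the agent has completed all its turns up to the deadline, so Lemma 1 and the calculation above bound the contribution by $\eta/2$. The agent thus meets (3) and never uses more labels than the solo run.

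**Efficiency.** Let $f_{i,\ell}$ be the classifier that agent $i$ would adopt if the deadline followed round $\ell$. Let $e_{i,\ell}$ be its expected error. Requirement (3) implies $\sum_{\ell\le J}w_\ell e_{i,\ell}\le8\varepsilon$. Hence
$$\sum_{\ell=1}^{J-1}\frac{e_{i,\ell}}{\beta_\ell}\le40J,\qquad e_{i,J}\le40\beta_J=160L\varepsilon.$$

Use the reference forecasts $a_{i,0}\equiv1/2$ and $a_{i,\ell}=\tilde f_{i,\ell}$. By (4), $\lambda_{i,\ell}\le Le_{i,\ell}+\frac32\varepsilon$ for $\ell\ge1$. The parenthesis in (8) is therefore $O(JL+L^2)=O(L^2)$. Since $\varepsilon=\delta=\eta/8$ and $\varepsilon/16=\eta/128$, Lemma 4 completes the proof. ∎

## C Details and Proofs for Section 5

### C.1 Proof of Theorem 4(a)

**Construction.** Take the class and Bob's distribution from the warm-up example. Alice now draws a set that contains each element independently with probability $r=\varepsilon/2$. Any two hypotheses differ on her distribution with probability $2r(1-r)<\varepsilon$. A voluntary protocol therefore takes nothing from her.

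**The planner.** It samples Alice until only one hypothesis is consistent. A wrong hypothesis survives $j$ positive examples with probability $r^j$. The expected number of positive examples needed is thus at most
$$\sum_{j\ge0}\min\{1,nr^j\}\le\frac{\ln n}{\ln(1/r)}+3.$$
Each sample is positive with probability $r$. Dividing by $r$ and using $n\ge\varepsilon^{-2}$ gives the claimed cost.

**Voluntary protocols.** Call a sample of Bob's *informative* if it comes from the uniform part of his distribution. Let $T$ be the number of informative samples, so that $\mathbb ET=8\varepsilon\,\mathbb EN$. Put $b=\log_2n-3$.

Once the points and coins are fixed, the protocol is a binary tree that branches only at informative samples. At most $2^b=n/8$ leaves are reached with $T\le b$. Each leaf gives Bob error at most $\varepsilon$ for at most one target, because distinct targets are $4\varepsilon$ apart.

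Averaged over the targets, the probability of succeeding with $T\le b$ is therefore at most $1/8$. By Markov's inequality, it is at most $1/4$ for at least half of the targets. For these targets,
$$\Pr[T>b]\ge1-\delta-\tfrac14\ge\tfrac12.$$
Hence $\mathbb EN\ge b/(16\varepsilon)$, which is $\Omega((\ln n)/\varepsilon)$ because $n\ge64$. ∎

### C.2 Proof of Theorem 4(b)

We use a standard indistinguishability argument, in the spirit of the lower bound of Blum et al. (2017), with one extra agent whom only the planner can use.

**Construction.** Agent $1$ puts mass $\varepsilon$ on a point $z$, and the rest on a point that every hypothesis labels $0$. Agents $2,\dots,k$ are uniform on disjoint blocks of $n$ further points, where $n\ge\ln(1/\delta)/\varepsilon$.

For each $j\ge2$ and each subset $A$ of block $j$ with $|A|=\lfloor3\varepsilon n\rfloor$, include the indicator $h_{j,A}$ of $A\cup\{z\}$. Note that $|A|>2\varepsilon n$. Add equally many *null* hypotheses, which vanish on all the supports and differ from one another only outside them. All hypotheses are within $\varepsilon$ of one another for agent $1$, so a voluntary protocol never sees $z$.

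**The planner.** It samples agent $1$ until $z$ appears. If the label is $0$, it outputs the zero classifier. Otherwise it samples until it has seen every point in every support. It never errs, and its expected cost on a null target is $1/\varepsilon$.

**Voluntary protocols.** Fix a null target and an agent $j\ge2$. Let $t$ be four times the expected number of samples taken from $j$. If $t>n/4$, then $t=\Omega(\ln(1/\delta)/\varepsilon)$ by the choice of $n$. So suppose that $t\le n/4$.

With probability at least $1-\frac14-\delta\ge\frac12$, the protocol takes at most $t$ samples from $j$ and gives $j$ a classifier that is positive on at most an $\varepsilon$ fraction of its block. Fix such a run, and choose $A$ uniformly among the allowed subsets of block $j$. It misses all the sampled points with probability at least
$$\Big(1-\frac{|A|}{n-t}\Big)^t\ge(1-4\varepsilon)^t\ge e^{-8\varepsilon t}.$$

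When it does, the run is identical under the target $h_{j,A}$, and agent $j$ has error above $\varepsilon$. Averaging requirement (1) over $A$ yields $\delta\ge\frac12e^{-8\varepsilon t}$. Thus
$$t\ge\frac{\ln(1/(2\delta))}{8\varepsilon}.$$
Summing over the $k-1$ agents $j\ge2$ proves the claim. ∎
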